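# Limits of Gaussian Smoothing over a Cube: Dimension-Free Upper and Lower Bounds for Negative Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian transform over a box is meant to replace an objective function by one with fewer local minima. We determine how far this simplification goes for polynomials of degree at most $d$ that are negative on the cube $[-1,1]^n$. The answer is governed by an explicit function $\Lambda(\sigma)$ of the transformation parameter and does not depend on $n$. For small $\varepsilon$, the transformed function has at most $C(d,\sigma)\varepsilon^{-Cd\Lambda}$ stationary points at mutual distances at least $\varepsilon$. For $d\ge4$ we construct high-dimensional examples whose global minimizers attain the exponent $\lfloor\lfloor d/4\rfloor\Lambda\rfloor$. For $d\ge4$, the parameter needed to guarantee a unique minimizer in every dimension has exact order $\sqrt d$. For fixed $d$ and $\sigma$, a randomized algorithm minimizes the transformed function to relative accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Its dependence on $\sigma\to0$ is doubly exponential, with second exponent $(2+o(1))/\sigma^2$. For $d\ge4$, the constant $2$ is optimal under the randomized Exponential Time Hypothesis.

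**Keywords:** global optimization, bounds for variables, Gaussian transform, polynomial optimization, Morse index, lower bounds

## 1 Introduction

We consider the box-constrained problem

$$\min f(x)\quad\text{s.t.}\quad x\in H=[-1,1]^n,\tag{P}$$

where $f$ is a polynomial of degree at most $d$ that is negative on $H$. Any polynomial takes this form after a constant is subtracted. Polynomials are the basic examples of decomposable functions, and the squared-distance objectives of distance geometry have degree four.

Continuation methods trace minimizers of Gaussian transforms of $f$ as the parameter $\sigma$ decreases (see e.g. [12] and [14]). Pulkkinen, Mäkelä and Karmitsa [15] restrict the integral defining the transform to the feasible box. They show that this restriction acts as a barrier: stationary points stay inside the box, and their limits as $\sigma\to0$ are first-order KKT points. The reduction in the number of local minima motivates their method but is not quantified. They also leave open the question of convexity for large $\sigma$, which they raise in order to obtain a unique starting point.

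The closest earlier results concern eventual unimodality. Gaussian smoothing makes a compactly supported nonnegative function unimodal [10], and the estimate of Bardet et al. [2, Section 2.1] gives log-concavity on our cube when $\sigma^2>2n$. Brigati and Pedrotti [4] prove dimension-free bounds for log-Lipschitz perturbations of strongly log-concave measures. These give no uniform bound for (P), because the degree does not control the Lipschitz constant of $\log(-f)$. None of these results bounds the number of stationary points below the threshold of log-concavity.

We obtain upper bounds for every $\sigma>0$, and examples showing that they have the right order. Define

$$J=J(\sigma)=\int_0^1e^{(1-y^2)/\sigma^2}\,dy,\qquad \Lambda=\Lambda(\sigma)=J(J-1).$$

The function $J$ decreases from $\infty$ to $1$ and satisfies $1+2/(3\sigma^2)\le J\le e^{1/\sigma^2}$. Moreover,

$$\Lambda\ge\frac2{3\sigma^2}\quad(\sigma>0),\qquad \Lambda\le\frac5{\sigma^2}\quad(\sigma\ge1),\qquad \Lambda\sim J^2\sim\frac\pi4\sigma^2e^{2/\sigma^2}\quad(\sigma\to0).\tag{1}$$

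With $C$ denoting absolute constants, our results for (P) are as follows.

1. **Stationary points.** The Hessian of the transformed function has at most $Cd\Lambda$ nonpositive eigenvalues at any stationary point. For small $\varepsilon$, at most $C(d,\sigma)\varepsilon^{-Cd\Lambda}$ stationary points can be $\varepsilon$-separated. If $d\ge4$ and $k=\lfloor\lfloor d/4\rfloor\Lambda\rfloor\ge1$, examples in sufficiently high dimension have $2k$ negative eigenvalues and at least $c(d,\sigma)\varepsilon^{-k}$ global minimizers that are $\varepsilon$-separated.

2. **The starting point.** The stationary point is unique if $\sigma^2>Cd$. For $d\ge4$ and $\sigma^2\le\frac23\lfloor d/4\rfloor$, even the global minimizer need not be unique.

3. **Complexity.** For fixed $d$, a randomized algorithm minimizes the transformed function to relative accuracy $\varepsilon$ in time $(J/\varepsilon)^{O(J^2)}L^{O(1)}$, where $L$ is the input length. Under the randomized Exponential Time Hypothesis, time $2^{o(J^2)}$ is impossible even for quartics with $L,1/\varepsilon\le J^C$.

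The rest of the paper has four sections. Section 2 compares the transformed function with the barrier alone. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 lists what remains open. Proofs of the technical lemmata are given in Appendix A.

## 2 The Gaussian Transform over the Cube

In this section, we express derivatives of the transformed function through two probability measures and show that these measures are close. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm and $G$ is a standard Gaussian vector of the appropriate dimension.

### 2.1 Tilted Measures

**Definition 2.1** ([15]). *The Gaussian transform of $f$ over $H$ is*

$$\langle f\rangle_{\sigma,H}(x)=(\sqrt\pi\sigma)^{-n}\int_Hf(y)e^{-|y-x|^2/\sigma^2}\,dy,\qquad x\in\mathbb R^n.$$

**Assumption 2.1.** *The function $f$ is a polynomial of degree at most $d$, where $d\ge1$, and $f<0$ on $H=[-1,1]^n$.*

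Put $s=\sigma^2/2$, let $\varphi_s$ be the density of $N(0,sI)$, and write

$$u_s=-\langle f\rangle_{\sigma,H},\qquad w_s=\langle1\rangle_{\sigma,H},\qquad F_s=\log(u_s/w_s).$$

The function $u_s$ is positive and vanishes at infinity. Its maximizers are the global minimizers of $\langle f\rangle_{\sigma,H}$.

Let $\gamma_x$ be the probability measure on $H$ with density $\varphi_s(y-x)/w_s(x)$, and let $\nu_x=p\gamma_x$, where $p=f/\mathbb E_{\gamma_x}f$. We write $Y$ for a random point of $H$, and set $m(x)=\mathbb E_{\gamma_x}Y$ and $W=Y-m(x)$. Differentiation gives

$$\nabla\log u_s(x)=\frac{\mathbb E_{\nu_x}Y-x}{s},\qquad \nabla^2\log u_s(x)=\frac{\operatorname{Cov}\nu_x-sI}{s^2}.\tag{2}$$

The third derivative is the third central moment divided by $s^3$. The same formulas hold for $w_s$ and $\gamma_x$. A stationary point satisfies $x=\mathbb E_{\nu_x}Y\in H$ and $\nabla^2\langle f\rangle_{\sigma,H}(x)=-u_s(x)\nabla^2\log u_s(x)$.

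**Lemma 2.1.** *The coordinates of $Y$ are independent under $\gamma_x$. Their variances are at most $v=s(J-1)/J$, with equality at $x=0$.*

Hence the barrier gradient $\psi=-\nabla\log w_s$ acts coordinatewise, vanishes at $0$ and satisfies

$$\frac{I}{sJ}\preceq\nabla\psi\preceq\frac Is.\tag{3}$$

In particular, $\psi$ is a bijection of $\mathbb R^n$ with an $sJ$-Lipschitz inverse. The Hessian of $a\mapsto\log\mathbb E_{\gamma_x}e^{a^TW}$ is $\operatorname{Cov}\gamma_{x+sa}$, so the lemma also gives

$$\mathbb E_{\gamma_x}e^{a^TW}\le e^{v|a|^2/2}\qquad\text{for all }a\in\mathbb R^n.\tag{4}$$

### 2.2 Comparison with the Barrier

We use the moment comparison of Carbery and Wright [5, Theorem 7]. It provides an absolute constant $C_0\ge1$ such that $\mathbb E_\mu p^2\le e^{C_0d}(\mathbb E_\mu|p|)^2$ for every log-concave probability measure $\mu$ and every polynomial $p$ of degree at most $d$. Set $D=C_0d$. Under Assumption 2.1,

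$$\mathbb E_{\gamma_x}(d\nu_x/d\gamma_x)^2\le e^D\qquad\text{for all }x\text{ and }s.\tag{5}$$

The first lemma below is the standard entropy inequality. The second is its main consequence for us.

**Lemma 2.2.** *Let $\nu=p\gamma$ be probability measures with $p>0$ and $\mathbb E_\gamma p^2\le e^D$. Every $\nu$-integrable $X$ satisfies $\mathbb E_\nu X\le D+\log\mathbb E_\gamma e^X$. In particular, if $\mathbb E_\gamma e^{aX}\le e^{a^2b/2}$ for all $a>0$, then $\mathbb E_\nu X\le\sqrt{2Db}$.*

**Lemma 2.3.** *Assume 2.1. There is an absolute constant $C_1\ge1$ such that, for all $x$ and $s$,*

$$|\nabla F_s(x)|\le\frac{\sqrt{2Dv}}s,\qquad\|\nabla^2F_s(x)\|_F\le\frac{C_1D}s.$$

## 3 Upper Bounds

Throughout this section, let

$$R=\sigma\sqrt{D\Lambda},\qquad K=(56C_1DJ)^2.$$

Neither quantity depends on $n$.

### 3.1 Location and Index of Stationary Points

**Theorem 3.1.** *Assume 2.1. Every stationary point $x$ of $\langle f\rangle_{\sigma,H}$ satisfies $|x|\le R$, and the Hessian at $x$ has at most $4D\Lambda$ nonpositive eigenvalues. If $\sigma^2>20D$, then $-\log(-\langle f\rangle_{\sigma,H})$ is strictly convex on $\mathbb R^n$ and there is exactly one stationary point.*

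*Proof.* Stationarity means that $\psi(x)=\nabla F_s(x)$. By (3) and Lemma 2.3, $|x|\le J\sqrt{2Dv}=R$.

Now let $x\in\mathbb R^n$ and $r>1$ be arbitrary. Suppose that $\operatorname{Cov}\nu_x$ has $\ell$ eigenvalues that are at least $rv$, and let $\Pi$ project onto the corresponding eigenspaces. Then $\mathbb E_{\nu_x}|\Pi W|^2\ge\ell rv$. For $a=(1-1/r)/v$, inequality (4) gives

$$\mathbb E_{\gamma_x}e^{a|\Pi W|^2/2}=\mathbb E_G\mathbb E_{\gamma_x}e^{\sqrt a\,G^T\Pi W}\le\mathbb E_Ge^{av|\Pi G|^2/2}=r^{\ell/2}.$$

Lemma 2.2 yields $\ell(r-1-\log r)\le2D$. Since $r-1-\log r\ge(r-1)^2/(2r)$, we obtain

$$\ell\le\frac{4Dr}{(r-1)^2}.\tag{6}$$

For $r=s/v=J/(J-1)$, the right-hand side is $4D\Lambda$. Together with (2), this proves the eigenvalue bound. If $\sigma^2>20D$, then $4D\Lambda<1$ by (1), so $\nabla^2\log u_s$ is negative definite everywhere. ∎

### 3.2 The Number of Stationary Points

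A bound on the index does not by itself limit the number of stationary points, since the unstable directions vary from point to point. We therefore construct a random step that can move towards any given stationary point.

Let $0<\rho\le R$ and $t=\rho^2/K$. Since $R^2\le2DsJ^2$, we have $t\le s/(4C_1D)$. Define

$$P_x(dz)=\frac{w_{s-t}(z)\varphi_t(z-x)}{w_s(x)}\,dz,\qquad T(z)=\psi^{-1}\big(\nabla F_{s-t}(z)\big).$$

The measure $P_x$ is the $Z$-marginal of the joint density

$$\mathbf 1_H(y)\,\varphi_{s-t}(y-z)\,\varphi_t(z-x)/w_s(x).\tag{7}$$

Equivalently, $Z=x+(t/s)(Y-x)+\sqrt{t(s-t)/s}\,G$, where $Y\sim\gamma_x$ is independent of $G$.

**Lemma 3.1.** *Assume 2.1. If $x$ is a stationary point, $|x-x_0|\le\rho$ and $Z\sim P_{x_0}$, then $|T(Z)-x|\le\rho/8$ with probability at least $e^{-2K}$.*

The proof uses the martingale property of logarithmic gradients along the heat flow (see e.g. [7]). Its last step is the shifting argument behind the dual Sudakov inequality [9, Section 3.3]. We also use two standard facts [1, Chapters 4 and 5] about a probability density $e^{-V}$ with $\nabla^2V\succeq I/t$. First, $\operatorname{Var}X\le t\,\mathbb E|\nabla X|^2$. Second, $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2b^2t/2}$ whenever $X$ is $b$-Lipschitz.

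*Proof.* Define $Q_x$ like $P_x$, with $u$ in place of $w$. Under (7), we have $dQ_x/dP_x=\mathbb E[p(Y)\mid Z]$. Thus (5) implies

$$\mathbb E_{P_x}(dQ_x/dP_x)^2\le e^D.\tag{8}$$

Write $\Phi=\nabla F_{s-t}$ and $\Xi=\nabla\log w_{s-t}$. By Lemma 2.3 and (3), applied with parameter $s-t$,

$$\|\nabla\Phi\|_F\le\frac{2C_1D}s\le\frac1{2t},\qquad-\frac2sI\preceq\nabla\Xi\preceq0.$$

Hence the negative log-densities of $P_x$ and $Q_x$ have Hessians at least $I/t$ and $I/(2t)$, respectively.

Differentiating $u_s=u_{s-t}*\varphi_t$ and $w_s=w_{s-t}*\varphi_t$ gives $\nabla\log u_s(x)=\mathbb E_{Q_x}(\Phi+\Xi)$ and $\nabla\log w_s(x)=\mathbb E_{P_x}\Xi$. We apply Lemma 2.2 and (8) to the centered component of $\Xi$ along an arbitrary unit vector, and obtain

$$|\nabla F_s(x)-\mathbb E_{Q_x}\Phi|=|\mathbb E_{Q_x}\Xi-\mathbb E_{P_x}\Xi|\le\frac{2\sqrt{2Dt}}s.$$

The variance inequality, summed over the components of $\Phi$, gives

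$$\mathbb E_{Q_x}|\Phi-\mathbb E_{Q_x}\Phi|^2\le8tC_1^2D^2/s^2.$$

By Markov's inequality, $|\Phi(Z)-\nabla F_s(x)|\le7C_1D\sqrt t/s$ with $Q_x$-probability at least $1/2$. Since $\nabla F_s(x)=\psi(x)$, this event implies

$$|T(Z)-x|\le7C_1DJ\sqrt t=\rho/8.$$

Let $E=\{z:|T(z)-x|\le\rho/8\}$. The Cauchy–Schwarz inequality and (8) now give $P_x(E)\ge e^{-D}/4$.

Finally, $P_x$ is the exponential tilt of $P_{x_0}$ by $a=(x-x_0)/t$. The logarithmic Laplace transform $\mathcal L$ of $P_{x_0}$ has Hessian at most $tI$, because every tilt has covariance at most $tI$. Therefore

$$\mathbb E_{P_{x_0}}(dP_x/dP_{x_0})^2=e^{\mathcal L(2a)-2\mathcal L(a)+\mathcal L(0)}\le e^{t|a|^2}\le e^K.$$

Using Cauchy–Schwarz again, $P_{x_0}(E)\ge e^{-K-2D}/16\ge e^{-2K}$. ∎

A set is *$\varepsilon$-separated* if the distance between any two of its points is at least $\varepsilon$.

**Theorem 3.2.** *Assume 2.1 and let $0<\varepsilon\le R$. An $\varepsilon$-separated set of stationary points of $\langle f\rangle_{\sigma,H}$ has at most*

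$$\min\left\{(4R/\varepsilon)^{3K},\ C(d,\sigma)\,\varepsilon^{-4D\Lambda}\right\}$$

*elements, where $C(d,\sigma)$ is independent of $n$ and $f$.*

*Proof.* Consider stationary points in a ball of radius $\rho\le R$ whose mutual distances exceed $\rho/2$. Their events in Lemma 3.1 are disjoint, so there are at most $e^{2K}$ of them. Taking a maximal such set, we cover the stationary points in the ball by at most $e^{2K}$ balls of radius $\rho/2$. By Theorem 3.1 and induction, at most $e^{2Kj}$ balls of radius $2^{-j}R$ cover all stationary points. The choice $j=\lfloor\log_2(2R/\varepsilon)\rfloor+1$ proves the first bound.

For the second, let $\kappa=\lfloor4D\Lambda\rfloor$. Choose $r\in(1,s/v)$ with $4Dr/(r-1)^2<\kappa+1$, and put $a=(s-rv)/s^2$. By (2) and (6), $\nabla^2\log u_s$ has at most $\kappa$ eigenvalues in $[-a,\infty)$ at every point.

For every unit vector $\xi$, inequality (5) gives

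$$\mathbb E_{\nu_x}|\xi^T(Y-\mathbb E_{\nu_x}Y)|^3\le8e^{D/2}\big(\mathbb E_{\gamma_x}(\xi^TW)^6\big)^{1/2}.$$

By (4), the right-hand side is bounded in terms of $d$ and $\sigma$. After polarization, this shows that $\nabla^2\log u_s$ is $b$-Lipschitz in operator norm, with $b=b(d,\sigma)$.

Let $x,x'$ be stationary points within distance $\rho_0=\min\{R,a/(2b)\}$ of a point $x_0$. Integrating the Hessian along the segment between them gives

$$|\nabla^2\log u_s(x_0)(x-x')|\le\tfrac a2|x-x'|.$$

Let $\Pi$ be the spectral projection of this Hessian for $[-a,\infty)$. Then $|(I-\Pi)(x-x')|\le|x-x'|/2$, and hence $|\Pi(x-x')|\ge|x-x'|/2$. By comparing volumes in the range of $\Pi$, the ball contains at most $(1+4\rho_0/\varepsilon)^\kappa$ points of our set. The number of such balls needed depends only on $d$ and $\sigma$, by the first part. ∎

### 3.3 Global Minimization

We call $x\in H$ an *$\varepsilon$-minimizer* if $\langle f\rangle_{\sigma,H}(x)\le(1-\varepsilon)\min\langle f\rangle_{\sigma,H}$, that is, if $u_s(x)\ge(1-\varepsilon)\max u_s$. An instance consists of rational numbers $\sigma>0$ and $\varepsilon\in(0,\frac12)$ and the list of all coefficients of a rational polynomial $f$, which is promised to satisfy Assumption 2.1. Its binary length is $L$.

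**Theorem 3.3.** *For fixed $d$, a randomized algorithm finds an $\varepsilon$-minimizer with probability at least $2/3$ in time $(J/\varepsilon)^{O(J^2)}L^{O(1)}$.*

*Proof.* A run starts with $x_0=0$ and $\rho=R$. While $\rho^2>s\varepsilon$, it samples $Z\sim P_{x_0}$, replaces $x_0$ by the projection of $T(Z)$ onto $H$, and halves $\rho$. There are $j=O(\log(J/\varepsilon))$ steps. By Lemma A.1, a step can be computed within error $\rho/8$ in time polynomial in $L$ and $J$, except with probability at most $e^{-2K}/2$.

Fix a global minimizer $x^*\in H$. Initially $|x_0-x^*|\le\rho$. By Lemma 3.1, each step preserves this inequality with probability at least $e^{-2K}/2$. If all steps do so, then the inequality $\nabla^2\log u_s\succeq-I/s$ shows that the final point satisfies

$$u_s(x_0)\ge e^{-|x_0-x^*|^2/(2s)}u_s(x^*)\ge(1-\varepsilon/2)u_s(x^*).$$

Perform at least $2(2e^{2K})^j$ independent runs, evaluate $u_s$ at their outputs with relative error $\varepsilon/8$, and return the best output. ∎

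**Remark 3.1.** Both the bounded integration domain and the sign condition of [15] are needed for the index bound. Over $\mathbb R^n$, the transform of $-1-|y|^2$ differs from it by a constant, so it has index $n$ and $2^n$ minimizers in $H$ for every $\sigma$. Over $H$, the transform of the sign-changing polynomial $nv-|y|^2$ is stationary at $0$, with Hessian $-w_s(0)s^{-2}\operatorname{Var}_{\gamma_0}(Y_1^2)\,I$.

## 4 Lower Bounds

Now we show that, for $d\ge4$, the exponents of Section 3 have the right order.

### 4.1 The Construction

Let $k\ge1$, $N\ge3$ and $n=kN$. Write points of $\mathbb R^{2k}$ as $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_i\in\mathbb R^2$. Define $A:\mathbb R^n\to\mathbb R^{2k}$ by

$$(Ay)_i=\sqrt{\frac2{Nv}}\sum_{j=1}^Ny_{ij}\left(\cos\frac{2\pi j}N,\ \sin\frac{2\pi j}N\right).$$

Then $AA^T=I/v$. Since $0\preceq\nabla m\preceq(v/s)I$, the map $\zeta(x)=Am(x)$ satisfies

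$$\zeta(0)=0,\qquad|\zeta(x)-\zeta(x')|\le\frac{\sqrt v}s|x-x'|.\tag{9}$$

Our objectives are $f(y)=-g(Ay)$, where $g$ is a positive polynomial on $\mathbb R^{2k}$. For large $N$, their transforms are described by

$$U(\xi)=e^{-\lambda|\xi|^2}\,\bar g(\xi),\qquad\bar g(\xi)=\mathbb E\,g(\xi+G),\qquad\lambda=\frac1{2(J-1)}.$$

We write $U^*=\max U$.

**Lemma 4.1.** *Let $\deg g\le d$. Let $\Theta\ge2$ be an upper bound for $k$, $J$, $s$, $1/v$, the absolute values of the coefficients of $g$, and the norm of some maximizer of $U$. There is a constant $C_d$, depending only on $d$, such that $\delta_N=\Theta^{C_d}/\sqrt N$ satisfies*

$$\frac{u_s(x)}{w_s(0)}\le U(\zeta(x))+\delta_N\quad\text{for all }x,\qquad\frac{\max u_s}{w_s(0)}\ge U^*-\delta_N.$$

To position the maximizers of $U$, we use Bomze's regularization [3] of the Motzkin–Straus program [13]. For a graph $\Gamma$ on $k$ vertices, let $B$ be its adjacency matrix plus $I/2$, and let $\omega$ be its clique number. For $\xi\ne0$, put

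$$h(\xi)=z^TBz,\qquad z_i=|\xi_i|^2/|\xi|^2.$$

Then

$$\max h=1-\frac1{2\omega},\tag{10}$$

and the maximum is attained exactly when $z$ is uniform on a maximum clique. Indeed, $z^TBz$ is strictly convex along the transfer of mass between two nonadjacent vertices. A maximizer is therefore supported on a clique, where $z^TBz=1-|z|^2/2$.

Define the quartic

$$g_\Gamma(\xi)=\sum_{i\ne j}B_{ij}(|\xi_i|^2-2)(|\xi_j|^2-2)+\frac12\sum_i\big(|\xi_i|^4-8|\xi_i|^2+8\big).$$

We have $\mathbb E|\xi_i+G_i|^2=|\xi_i|^2+2$ and $\mathbb E|\xi_i+G_i|^4=|\xi_i|^4+8|\xi_i|^2+8$. These identities give the first relation below, and discarding nonnegative terms gives the second:

$$\bar g_\Gamma(\xi)=|\xi|^4h(\xi),\qquad g_\Gamma(\xi)\ge-4k|\xi|^2.\tag{11}$$

### 4.2 Many Global Minimizers

**Theorem 4.1.** *Let $d\ge4$ and $\sigma>0$, and suppose that $k=\lfloor\lfloor d/4\rfloor\Lambda\rfloor\ge1$. There is $c=c(d,\sigma)>0$ with the following property. For every integer $M\ge2$, there are $n$ and $f$ satisfying Assumption 2.1 such that*

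*(i) the origin is a stationary point of $\langle f\rangle_{\sigma,H}$ whose Hessian has at least $2k$ negative eigenvalues;*

*(ii) $\langle f\rangle_{\sigma,H}$ has a $(c/M)$-separated set of $M^k$ global minimizers.*

*Proof.* We first choose a square polynomial density with large variance. Such extremal problems are governed by Jacobi matrices, as in [6].

Put $q=\lfloor d/4\rfloor$. For $G\in\mathbb R^{2k}$, the variable $X=|G|^2/2$ has the gamma distribution with shape $k$. Its orthonormal Laguerre polynomials $\pi_j$, taken with positive leading coefficients, satisfy

$$\mathbb E[X\pi_j(X)^2]=2j+k,\qquad\mathbb E[X\pi_{j-1}(X)\pi_j(X)]=\sqrt{j(j+k-1)}.$$

Let $g_0(\xi)=\frac12\big(\pi_{q-1}(|\xi|^2/2)+\pi_q(|\xi|^2/2)\big)^2$. It has degree $4q\le d$, and $\mathbb Eg_0(G)=1$. Since $q/k\ge1/\Lambda$,

$$\frac{\mathbb E[Xg_0(G)]}k\ge1+\frac qk+\sqrt{\frac qk}>1+\frac1{J(J-1)}+\frac1J=\frac sv.$$

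By rotational invariance, $\mathbb E[g_0(G)GG^T]\succ(s/v)I$.

Let $\Gamma$ be the complete graph and set $g=g_0+\eta(1+4k|\xi|^2+g_\Gamma)$. By (11), $g$ is positive for every $\eta>0$. Fix $\eta$ so small that

$$\mathbb E[g(G)GG^T]\succ\frac sv\,\mathbb Eg(G)\,I.\tag{12}$$

Take $f=-g\circ A$, where $N$ is a sufficiently large multiple of $M$.

(i) Since $f$ is even, the origin is stationary and $\nu_0$ is centered. Under $\gamma_0$, the vector $AY$ has covariance $I$, and its cumulants of each higher order are $O(N^{-1/2})$. Its moments thus converge to those of $G$. By (12), for large $N$,

$$A(\operatorname{Cov}\nu_0)A^T\succ(s/v)I=sAA^T.$$

By (2), the Hessian of $\langle f\rangle_{\sigma,H}$ is negative definite on the row space of $A$.

(ii) Since $1+2\lambda=s/v$,

$$\nabla^2U(0)=\mathbb E[g(G)GG^T]-(1+2\lambda)\mathbb Eg(G)\,I\succ0.$$

Thus $0$ does not maximize $U$. By (11), $\bar g$ is a radial function plus $\eta|\xi|^4h(\xi)$. Every maximizer of $U$ therefore maximizes $h$, and so has $|\xi_1|=\dots=|\xi_k|>0$. As $U$ vanishes at infinity, compactness provides $\tau,c'>0$, independent of $N$, such that $U(\xi)\ge U^*-\tau$ implies $\min_i|\xi_i|\ge c'$.

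Once $2\delta_N\le\tau$, Lemma 4.1 shows that a global minimizer $x$ satisfies $|\zeta_i(x)|\ge c'$ for all $i$. A cyclic shift of the $i$th block of variables preserves $f$ and its transform, and it rotates $\zeta_i(x)$ by $2\pi/N$. Shift the blocks independently by multiples of $N/M$. This gives $M^k$ global minimizers whose images under $\zeta$ have mutual distances at least $2c'\sin(\pi/M)\ge4c'/M$. Inequality (9) completes the proof. ∎

In particular, the separation in Theorem 3.2 cannot be dropped. Combining Theorems 3.1 and 4.1 with (1), we also obtain the threshold for a unique starting point.

**Corollary 4.1.** *Let $d\ge4$. If $\sigma^2>20C_0d$, the transform of every $f$ satisfying Assumption 2.1 has a unique stationary point. If $\sigma^2\le\frac23\lfloor d/4\rfloor$, the number of global minimizers is unbounded as $n$ and $f$ vary.*

**Remark 4.1.** The minimizers can also be made to lie in many different wells. In the preceding proof, let $\Gamma$ be the complement of a matching with $\lfloor k/2\rfloor$ edges. Its automorphisms permute its $2^{\lfloor k/2\rfloor}$ maximum cliques transitively, and they preserve $f$ when applied to the blocks. For large $N$, the vector $z$ of every global minimizer is arbitrarily close to the uniform vector on one of these cliques. The set of global minimizers then has at least $2^{\lfloor k/2\rfloor}$ connected components.

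### 4.3 Hardness of Global Minimization

The Exponential Time Hypothesis (ETH) excludes subexponential algorithms for 3-SAT. It implies that the clique number of a graph on $k$ vertices cannot be computed in time $2^{o(k)}$ [8]. The same implication holds for randomized algorithms under the randomized version of the hypothesis.

**Theorem 4.2.** *There is an absolute constant $C$ such that finding an $\varepsilon$-minimizer is NP-hard for instances satisfying Assumption 2.1 with $d=4$, $\sigma<1$ and $L,1/\varepsilon\le J^C$. Under ETH, no deterministic algorithm solves these instances in time $2^{o(J^2)}$. Under randomized ETH, no bounded-error randomized algorithm does.*

*Proof.* Given a graph $\Gamma$ on $k\ge2$ vertices, find by bisection a rational $\sigma$ with $3\sqrt k\le J-1\le6\sqrt k$. Then $\sigma<1$ and $1/v\le3J$. Set

$$g_0(\xi)=(|\xi|^2-2k-2)^2+k,\qquad\eta=\frac1{40k},\qquad g=g_0+\eta g_\Gamma.$$

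We have $|\xi|^2\le2k+3+(|\xi|^2-2k-2)^2\le5g_0$. Hence (11) gives $g\ge g_0/2\ge1$. The variable $|\xi+G|^2$ has mean $|\xi|^2+2k$ and variance $4|\xi|^2+4k$, so

$$U(\xi)=e^{-\lambda|\xi|^2}\Big(5k+4+|\xi|^4\big(1+\eta h(\xi)\big)\Big).$$

Along every ray, $U$ decreases once $|\xi|^2\ge2/\lambda$. Thus Lemma 4.1 applies with $\Theta=k^{O(1)}$. Evaluation at $|\xi|^2=2/\lambda$ gives

$$U^*\ge\frac{4e^{-2}}{\lambda^2}\ge2(J-1)^2\ge2(5k+4).$$

Put $\tau=1/(3200k^3)$, and suppose that $U(\xi)\ge(1-\tau)U^*$. The constant term contributes at most $U^*/2$, and $0\le\eta h\le1$. Therefore $e^{-\lambda|\xi|^2}|\xi|^4\ge U^*/8$, which implies $|\xi|\ge1$. Comparing $\xi$ with a maximizer of $h$ of the same norm gives

$$\tau U^*\ge\frac{\eta U^*}8\big(\max h-h(\xi)\big).$$

By (10),

$$0\le1-\frac1{2\omega}-h(\xi)\le\frac1{10k^2}.\tag{13}$$

Choose $N=k^{O(1)}$ with $\delta_N\le\tau/4$, and let $f=-g\circ A$. Round its coefficients to obtain a rational quartic $\tilde f$ with $|\tilde f-f|\le\tau/8$ on $H$. Since $f\le-1$, the polynomial $\tilde f$ is negative on $H$, and the two transforms differ by a relative error of at most $\tau/8$. The instance $(\tilde f,\sigma,\varepsilon)$ with $\varepsilon=\tau/8$ is constructed in time polynomial in $k$.

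Any $\varepsilon$-minimizer $x$ of this instance satisfies $u_s(x)\ge(1-\tau/2)\max u_s$, where $u_s$ belongs to $f$. By Lemma 4.1,

$$U(\zeta(x))\ge(1-\tau/2)(U^*-\delta_N)-\delta_N\ge(1-\tau)U^*.$$

Thus (13) holds for $\xi=\zeta(x)$. Since $|\zeta(x)|\ge1$, we can compute $h(\zeta(x))$ within $1/(10k^2)$ in polynomial time. Distinct values of $1-1/(2\omega)$ differ by more than $1/(2k^2)$, so this determines $\omega$. Finally, $J^2$ has the same order as $k$. ∎

On these instances Theorem 3.3 takes time $2^{O(J^2\log J)}$. By (1), both $J^2$ and $J^2\log J$ have the form $\exp((2+o(1))/\sigma^2)$. In particular, under randomized ETH, no algorithm for quartics has running time $(L/\varepsilon)^{O(\exp(c/\sigma^2))}$ with $c<2$.

## 5 Conclusions and Future Research

For negative polynomials on a cube, the barrier of [15] bounds the multimodality of the transformed function independently of the number of variables. For $d\ge4$, the largest index and the growth exponent of separated global minimizers both have order $d\Lambda(\sigma)$, apart from rounding. Consequently, a unique starting point is guaranteed at $\sigma$ of order $\sqrt d$, and this order cannot be reduced.

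The complexity results concern global minimization of one transformed function. They give no guarantee for the limit of the continuation method. Indeed, for fixed $d$, Theorem 3.1 shows that no stationary point can reach distance $\sqrt n/2$ from the center until $\sigma^2\le(2+o(1))/\log n$.

Several questions remain open. The upper bounds hold for $d=2$ and $d=3$, but we have not shown that they are sharp there. The limit, if it exists, of the uniqueness threshold divided by $\sqrt d$ is not determined. Finally, Theorem 4.2 uses an accuracy that is polynomially small in $J$, and a smaller exponent may be possible at constant accuracy.

## A Technical Lemmata

**Proof of Lemma 2.1.** Independence is immediate, so let $n=1$. Integration by parts gives

$$\operatorname{Var}_{\gamma_0}Y=s\left(1-\frac{e^{-1/\sigma^2}}{\int_0^1e^{-y^2/\sigma^2}dy}\right)=v.$$

Let $Y,Y'$ be independent with law $\gamma_x$, and put $\Delta=|Y-Y'|/2$. Then $\operatorname{Var}Y=2\mathbb E\Delta^2$. Integrating over $(Y+Y')/2$ shows that the density of $\Delta$ at $a\in(0,1)$ is proportional to

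$$e^{-a^2/s}\int_0^{1-a}e^{-b^2/s}\cosh(2xb/s)\,db.$$

Its ratio to the density for $x=0$ is proportional to a weighted mean of $\cosh(2xb/s)$ over $[0,1-a]$. This ratio is nonincreasing in $a$, whereas $a^2$ is increasing. Chebyshev's association inequality shows that $\mathbb E\Delta^2$ is largest at $x=0$. ∎

**Proof of Lemma 2.2.** By Jensen's inequality,

$$\mathbb E_\nu X=\mathbb E_\nu\log p+\mathbb E_\nu\log(e^X/p)\le\log\mathbb E_\gamma p^2+\log\mathbb E_\gamma e^X.$$

For the second assertion, apply this to $aX$ and minimize $D/a+ab/2$ over $a>0$. ∎

**Proof of Lemma 2.3.** By (4), (5) and Lemma 2.2, $|\mathbb E_{\nu_x}W|^2\le2Dv$. Since $\nabla F_s=\mathbb E_{\nu_x}W/s$, the first bound follows.

Let $S$ be symmetric with $\|S\|_F=1$, and put $X=W^TSW-\mathbb E_{\gamma_x}W^TSW$. Under $\gamma_x$, the coordinates of $W$ are independent, centered and sub-Gaussian with variance parameter at most $s$. The Hanson–Wright inequality [11, Theorem 1.1] gives

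$$\gamma_x(|X|>as)\le2e^{-c\min\{a^2,a\}}\qquad(a>0)$$

with an absolute $c>0$. Consequently, $\mathbb E_{\gamma_x}e^{c'X/s}\le2$ for an absolute $c'>0$. By Lemma 2.2,

$$\operatorname{tr}\big[S(\operatorname{Cov}\nu_x-\operatorname{Cov}\gamma_x)\big]=\mathbb E_{\nu_x}X-(\mathbb E_{\nu_x}W)^TS(\mathbb E_{\nu_x}W)\le\frac{s(D+\log2)}{c'}+2Ds.$$

Take the supremum over $S$ and use $\nabla^2F_s=(\operatorname{Cov}\nu_x-\operatorname{Cov}\gamma_x)/s^2$. ∎

**Proof of Lemma 4.1.** In this proof, $O^*(a)$ denotes a quantity bounded by $a$ times a power of $\Theta$ that depends only on $d$.

The columns $\alpha_j$ of $A$ have norm $\sqrt{2/(Nv)}$. Let $v_j$ be the variance of $Y_j$ under $\gamma_x$. Its derivative in $x_j$ is a third central moment divided by $s$, so $|v-v_j|\le8|x_j|/s$. Since $\sum_j|x_j|\le\sqrt{kN}\,|x|$,

$$\operatorname{Cov}(AW)=I-\sum_j(v-v_j)\alpha_j\alpha_j^T=I+O^*(|x|N^{-1/2}).$$

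By independence, the joint cumulants of $AW$ of order $\ell\in\{3,\dots,d\}$ are $O^*(N^{1-\ell/2})$.

The expectation of $g(\zeta(x)+AW)$ is a polynomial of degree at most $d$ in $\zeta(x)$ and the cumulants of $AW$. Its coefficients and number of terms are $O^*(1)$. Replacing the cumulants by those of $G$ and using (9), we obtain

$$\frac{u_s(x)}{w_s(x)}=\bar g(\zeta(x))+O^*\big((1+|x|)^dN^{-1/2}\big).\tag{14}$$

By (3) and (9),

$$\frac{w_s(x)}{w_s(0)}\le e^{-|x|^2/(2sJ)}\le e^{-\lambda|\zeta(x)|^2}.$$

Since $\bar g>0$ and $(1+|x|)^de^{-|x|^2/(2sJ)}=O^*(1)$, the first inequality follows.

For the second, let $\xi$ maximize $U$ with $|\xi|\le\Theta$, and put $x=sA^T\xi$. Then $x_j=O^*(N^{-1/2})$ and $|x|^2/(2sJ)=\lambda|\xi|^2$. Coordinatewise Taylor expansion at $0$ gives $m(x)_j=(v/s)x_j+O^*(x_j^2)$, and

$$\zeta(x)=\xi+O^*(N^{-1/2}),\qquad\log\frac{w_s(x)}{w_s(0)}=-\lambda|\xi|^2+O^*\Big(\sum_j|x_j|^3\Big).$$

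The last error is $O^*(N^{-1/2})$. Combining these estimates with (14) and $e^{-a}\ge1-a$ yields $u_s(x)/w_s(0)\ge U^*-O^*(N^{-1/2})$. ∎

**Lemma A.1.** *For fixed $d$, a step in the proof of Theorem 3.3 can be computed in time polynomial in $L$ and $J$. Except with probability at most $e^{-2K}/2$, the result lies in $H$ and within $\rho/8$ of the exact step. The same time bound suffices to evaluate $u_s$ at the resulting points with relative error $\varepsilon/8$.*

*Proof.* Here "polynomial" refers to $L$ and $J$. Use the representation of $Z$ following (7). Except with probability at most $e^{-2K}/4$, we have $\|G\|_\infty^2\le4K+2\log(8n)$. The run may be abandoned outside this range. Within it, the densities of the coordinates of $Y$ and $G$ are at least $2^{-\mathrm{poly}}$, because $x_0\in H$ and $1/s\le3J$. Inverting their distribution functions therefore produces polynomially many bits of $Z$ from polynomially many random bits.

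Every coordinate of $Z$ is within $\sqrt t\,\|G\|_\infty$ of $[-1,1]$. By (2) and decomposability, $\nabla F_{s-t}(Z)$ is a rational expression of polynomial size in the integrals

$$\int_{-1}^1y^i\exp\left(-\frac{(y-Z_j)^2}{2(s-t)}\right)dy,\qquad0\le i\le d+1.$$

The exponents are polynomially bounded, so Taylor expansion evaluates these integrals to polynomially many bits in polynomial time. The denominators have absolute value at least $2^{-\mathrm{poly}}$, because $-\int_Hf$ is a positive rational number of polynomial length. The same argument evaluates $u_s$ and $\psi$ on $H$.

Finally, $T$ is $2C_1DJ$-Lipschitz, and every executed step has $\rho>\sqrt{s\varepsilon}$. Polynomially many bits of $Z$ thus suffice. By (3), the projection of $T(Z)$ onto $H$ can be found to the required accuracy by coordinatewise bisection. ∎
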